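# A Sharp Log-Hölder Threshold for Optimal Control of Stably Quasimonotone Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract** Liu, Migórski and Zeng solved a class of equilibrium problems under quasimonotonicity, but their existence theorem for optimal controls assumes stable pseudomonotonicity. We study how far this assumption can be weakened for variational inequalities with a single-valued operator. We construct a stably quasimonotone potential operator on a bounded convex subset of a Hilbert space, with modulus of continuity $O(1/\log(1/t))$, for which the control problem has no solution. This modulus is critical. Under their compactness and coercivity assumptions, stable quasimonotonicity yields an optimal pair in every reflexive Banach space if the modulus is $o(1/\log(1/t))$ on bounded sets and the controls act on the constraint set in at least two independent directions. With one scalar control, existence can fail for a polynomial operator.

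**Keywords** Optimal control · Variational inequality · Stable quasimonotonicity · Log-Hölder continuity · Nonexistence

**Mathematics Subject Classification** 49J40 · 47H05 · 47J20

## 1 Introduction

Quasimonotone variational inequalities are solvable under weak assumptions [4]. To solve a control problem governed by such an inequality, one also needs weak limits of states to be states. The obstacle comes from the zeros of the operator, at which quasimonotonicity gives no Minty inequality.

In [8], Liu, Migórski and Zeng introduced stable $(f,g,h)$-quasimonotonicity, which extends the stable quasimonotonicity of Zhang and He [10]. Quasimonotonicity suffices for their results on the state problem. For the existence of an optimal pair [8, Theorem 4.2], they require the operator to be pseudomonotone after translation by each control.

Later results on optimal control [5, 6] rest on topological notions of monotonicity going back to Brézis. Closedness of perturbed quasimonotone problems is studied in [3]. In the literature on algorithms, weak limits are handled by extra hypotheses such as weak sequential lower semicontinuity of $\|F(\cdot)\|$ (see [9]). Translations have also been studied for their own sake. Quasimonotonicity of all translates is equivalent to monotonicity [2], the translates along a suitable whole line already suffice [7], and stability under all small translations is treated in [1]. These results do not cover one-sided control sets such as $\{0\le u\le1\}$.

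The purpose of this paper is to find the limit of [8, Theorem 4.2] when stable pseudomonotonicity is replaced by stable quasimonotonicity. We take $F$ single-valued, $f(x,y)=y-x$ and $g=h=0$, keep the compactness and coercivity assumptions of [8], and obtain the following results.

- Optimal pairs may fail to exist for a log-Hölder continuous potential operator, even with infinitely many independent controls (Theorem 5.2 and Remark 5.3).
- Suppose that the controls act on the constraint set in at least two independent directions. Then an optimal pair exists if the modulus of continuity of $F$ on bounded sets is $o(1/\log(1/t))$. Under a condition on the normal cones of the constraint set, uniform continuity on bounded sets is enough (Theorem 4.1).
- With one scalar control, a polynomial counterexample exists (Example 5.4).

The counterexamples lie within the setting of [8], so they limit its theorem in full generality. The positive results are proved only in the special case just described. To our knowledge, no regularity threshold for this problem was known before.

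Section 2 states the problem. Section 3 proves weak closedness of the solution graph, and Section 4 deduces the existence of optimal pairs. Section 5 contains the counterexamples and a resulting classification of finite-dimensional control sets.

## 2 Preliminaries

Let $E$ and $V$ be real reflexive Banach spaces, and let $K\subset E$ and $U\subset V$ be nonempty, closed and convex. Let $F:K\to E^*$. For $\zeta\in E^*$, consider the problem

$$\text{find } x\in K \text{ such that } \langle F(x)-\zeta,y-x\rangle\ge0,\quad\forall y\in K, \tag{2.1}$$

and denote its solution set by $\mathcal S(\zeta)$. Let $W$ be a Banach space, $\Upsilon\in W$ and $\epsilon>0$. Let $B:V\to E^*$ and $\Sigma:E\to W$ be compact, in the sense that they are sequentially continuous from the weak to the norm topology. The control problem of [8] is

$$\min\{H(u,x):u\in U,\ x\in\mathcal S(B(u))\},\qquad H(u,x)=\|\Sigma(x)-\Upsilon\|^2+\epsilon\|u\|^2. \tag{2.2}$$

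We use condition $(B'')$ of [8], which holds trivially for bounded $K$:

**(C)** There is $n_0$ such that, for all $u\in U$ and $x\in K$ with $\|x\|>n_0$, some $y\in K$ satisfies $\|y\|<\|x\|$ and $\langle F(x)-B(u),y-x\rangle<0$.

**Definition 2.1** The mapping $F$ is *quasimonotone* if, for all $x,y\in K$,
$$\langle F(x),y-x\rangle>0\ \Rightarrow\ \langle F(y),y-x\rangle\ge0.$$
It is *pseudomonotone* if the same holds with $\ge$ on the left. It is *stably quasimonotone with respect to* $Z\subset E^*$ if $F$ and all $F-\zeta$, $\zeta\in Z$, are quasimonotone. Stable pseudomonotonicity is defined likewise.

Quasimonotonicity is equivalent to
$$\min\{\langle F(x),y-x\rangle,\langle F(y),x-y\rangle\}\le0,\quad\forall x,y\in K.$$
Hence it is preserved by pointwise limits and by continuous extension from a dense subset. We also use the classical fact that the gradient of a differentiable quasiconvex function is quasimonotone.

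**Definition 2.2** A *modulus* is a nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0+)=0$. A mapping $F$ *has modulus* $\omega$ on a set if $\|F(x)-F(y)\|\le\omega(\|x-y\|)$ there. It is *log-Hölder continuous* if one can take $\omega(t)=O(1/\log(1/t))$ as $t\downarrow0$.

**Definition 2.3**

(i) The *rank* of $Z\subset E^*$ on $K$ is the dimension of the space spanned by the restrictions of $\zeta-\zeta'$, $\zeta,\zeta'\in Z$, to $\operatorname{span}(K-K)$.

(ii) A point $z_0$ of a subset $Z$ of a normed space is a *vertex* of $Z$ if some continuous linear functional $\xi$ satisfies $\langle\xi,z-z_0\rangle\ge\|z-z_0\|$ for all $z\in Z$.

If $K$ has interior points, the rank is the dimension of the affine hull of $Z$. Every nonempty polytope has a vertex, whereas a Euclidean ball of dimension at least two has none.

**Lemma 2.4** ([8, Theorems 3.3 and 3.5]; see also [4]) *Let $F$ be continuous and stably quasimonotone with respect to $B(U)$, and assume* (C). *Then, for every $u\in U$, the set $\mathcal S(B(u))$ is nonempty and lies in the ball $\{\|x\|\le n_0\}$.*

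## 3 Closedness Theorem

The closedness question reduces to a problem in three variables, which we study first. Put
$$\Delta=\{(s,r)\in\mathbb R^2\times\mathbb R:\ s_1,s_2,r\ge0,\ s_1+s_2+r\le1\},\qquad p=(0,1)\in\mathbb R^2\times\mathbb R.$$
In Lemmas 3.1–3.4, norms are Euclidean and we assume the following:

- $P\subset\mathbb R^2$ is connected and is not contained in a line;
- $\Phi=(A,b):\Delta\to\mathbb R^2\times\mathbb R$ has modulus $\omega$;
- $(A-\zeta,b)$ is quasimonotone for every $\zeta\in P$.

The first lemma uses the device behind [2, 7]: a well-chosen translation turns quasimonotonicity into a monotonicity inequality.

**Lemma 3.1** *Let $q$ and $q'=q+(d,\tau)$ belong to $\Delta$, where $\tau>0$, and let $\lambda\le b(q)$. If there are $\zeta',\zeta''\in P$ with*
$$\langle\zeta'-A(q),d\rangle<\lambda\tau<\langle\zeta''-A(q),d\rangle,$$
*then $(b(q')-\lambda)\tau+\langle A(q')-A(q),d\rangle\ge0$.*

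*Proof* For every small $\gamma>0$, connectedness gives $\zeta\in P$ with $\langle\zeta-A(q),d\rangle=\lambda\tau-\gamma$. Then $\langle A(q)-\zeta,d\rangle+b(q)\tau\ge\gamma>0$. Hence $\langle A(q')-\zeta,d\rangle+b(q')\tau\ge0$, which reads
$$(b(q')-\lambda)\tau+\langle A(q')-A(q),d\rangle\ge-\gamma.$$
Let $\gamma\downarrow0$. □

Lemma 3.1 does not apply in the direction $(0,\tau)$. We reach this direction by going along both sides of a parallelogram.

**Lemma 3.2** *There is $\eta\in(0,1/4]$ with the following property. Let $q=(s,r)$, $q'=(s',r')$, $0<\delta\le\eta$ and $\lambda\in\mathbb R$ satisfy*
$$0\le r<r'\le r+\eta,\quad |s'-s|\le\eta\delta,\quad \min\{s_1,s_2\}\ge2\delta,\quad s_1+s_2+2\delta\le1-r', \tag{3.1}$$
$$\lambda\le b(q),\qquad|\lambda|(r'-r)\le\eta\delta. \tag{3.2}$$
*Then $q'\in\Delta$ and*
$$(b(q')-\lambda)(r'-r)+\langle A(q')-A(q),s'-s\rangle\ge-2\delta\,\omega(2\delta). \tag{3.3}$$

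*Proof* Choose $\zeta_1,\zeta_2,\zeta_3\in P$ whose convex hull contains a disc with center $o$ and radius $c>0$. Let $R$ bound $|\zeta_i-A|$ on $\Delta$ for $i=1,2,3$. Fix $\eta\in(0,1/4]$ such that
$$(R+1)\eta+3\omega(2\eta)<c.$$

Given $q$ and $q'$, take a unit vector $\theta$ orthogonal to $A(q)-o$, and put
$$\tau=\frac{r'-r}2,\qquad v=\frac{s'-s}2,\qquad m^\pm=(s+v\pm\delta\theta,\ r+\tau).$$
Since $|v\pm\delta\theta|\le9\delta/8$, (3.1) shows that $q',m^\pm\in\Delta$ and $|m^\pm-q|\le2\eta$. Define $\lambda^\pm$ by
$$(\lambda^\pm-\lambda)\tau+\langle A(m^\pm)-A(q),v\pm\delta\theta\rangle=0. \tag{3.4}$$
Then $|\lambda|\tau$ and $|\lambda^\pm|\tau$ are at most $(\eta+2\omega(2\eta))\delta$.

Let $n\in\{q,m^+,m^-\}$ and $d\in\{v+\delta\theta,v-\delta\theta\}$. Since $\langle\zeta_i-A(q),\theta\rangle=\langle\zeta_i-o,\theta\rangle$, we have
$$\max_i\ \pm\langle\zeta_i-A(n),d\rangle\ge(c-\omega(2\eta)-R\eta)\delta>(\eta+2\omega(2\eta))\delta$$
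for both signs. Thus Lemma 3.1 applies from $q$ to $m^\pm$ and gives $b(m^\pm)\ge\lambda^\pm$. It then applies from $m^\pm$ to $q'$ and gives
$$(b(q')-\lambda^\pm)\tau+\langle A(q')-A(m^\pm),v\mp\delta\theta\rangle\ge0.$$
Adding (3.4), we obtain
$$(b(q')-\lambda)\tau+\langle A(q')-A(q),v\rangle\pm\delta\langle2A(m^\pm)-A(q)-A(q'),\theta\rangle\ge0.$$
The sum of these two inequalities shows that the left side of (3.3) is at least $-2\delta\langle A(m^+)-A(m^-),\theta\rangle$. As $|m^+-m^-|=2\delta$, (3.3) follows. □

Let $Q=(0,\infty)^2$. For $\sigma\in Q$ and $0\le r<1$, set
$$G(\sigma,r)=\limsup_{t\downarrow0}\frac{b(t\sigma,r)}t\in[-\infty,\infty],$$
and let $Q_0=\{\sigma\in Q:G(\sigma,r)<\infty\text{ for all }r\in[0,1)\}$.

**Lemma 3.3** *Assume that $b(s,0)=0$ whenever $(s,0)\in\Delta$. Then:*

(i) *$G(\sigma,\cdot)$ is nonnegative and nondecreasing for each $\sigma\in Q$, and $b(p)\ge0$;*

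(ii) *if $Q_0\ne\emptyset$, then $A_1(p)\le A_1(0,0)$.*

*Proof* Write $a(r)=A(0,r)$ and $d_\sigma=\frac12\min\{\sigma_1,\sigma_2\}$. Suppose that $0\le r<r'<1$ and $\mu\in\mathbb R$ satisfy
$$r'-r\le\eta,\quad|\sigma'-\sigma|\le\eta d_\sigma,\quad\mu\le G(\sigma,r),\quad|\mu|(r'-r)<\eta d_\sigma.$$
We claim that
$$(G(\sigma',r')-\mu)(r'-r)+\langle a(r')-a(r),\sigma'-\sigma\rangle\ge0. \tag{3.5}$$
Indeed, for $\mu'<\mu$ close to $\mu$, there are arbitrarily small $t>0$ with $b(t\sigma,r)\ge\mu't$. Apply Lemma 3.2 with $s=t\sigma$, $s'=t\sigma'$, $\delta=td_\sigma$ and $\lambda=\mu't$. Dividing by $t$, and letting $t\downarrow0$ and then $\mu'\uparrow\mu$, we get (3.5).

(i) Take $\sigma'=\sigma$ in (3.5). The inequality $G(\sigma,r)\ge\mu$ then passes from $r$ to $r'$ whenever $r'-r$ is below a bound depending only on $\sigma$ and $\mu$. By iteration, $G(\sigma,\cdot)$ is nondecreasing. Since $G(\sigma,0)=0$, it is nonnegative. This forces $b(0,r)\ge0$ for $r<1$, and $b(p)\ge0$ follows by continuity.

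(ii) We first show that $Q_0=Q$. Suppose that $G(\sigma,r)=\infty$ and $|\sigma'-\sigma|\le\eta d_\sigma$. For small $\tau>0$, (3.5) with $r'=r+\tau$ and $\mu=\eta d_\sigma/(2\tau)$ yields
$$G(\sigma',r+\tau)\ge\frac{\eta d_\sigma}\tau\Big(\frac12-\omega(\tau)\Big).$$
Letting $\tau\downarrow0$ and using (i), we find that $G(\sigma',r'')=\infty$ for every $r''\in(r,1)$. Therefore $Q\setminus Q_0$ is both open and closed in the connected set $Q$, and so it is empty.

Now fix $\sigma\in Q$ and $0<\bar r<1$. Put $\gamma=\eta d_\sigma/|\sigma|\in(0,1)$ and $r_i=i\bar r/n$. For large $n$ we may use (3.5) with
$$r=r_i,\quad r'=r_{i+1},\quad\sigma'=(1-\gamma)\sigma,\quad\mu=G(\sigma,r_i)\in[0,G(\sigma,\bar r)].$$
Since $G(\sigma',\cdot)=(1-\gamma)G(\sigma,\cdot)\le G(\sigma,\cdot)$, this gives
$$\gamma\langle a(r_{i+1})-a(r_i),\sigma\rangle\le\frac{\bar r}n\big(G(\sigma,r_{i+1})-G(\sigma,r_i)\big).$$
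Summing over $i$, we obtain $\gamma\langle a(\bar r)-a(0),\sigma\rangle\le\bar r\,G(\sigma,\bar r)/n$. It remains to let $n\to\infty$, then $\bar r\uparrow1$, and finally $\sigma\to(1,0)$. □

The logarithmic threshold enters in the next lemma.

**Lemma 3.4** *Assume that $b(s,0)=0$ whenever $(s,0)\in\Delta$, that $b(p)\le0$, and that $\omega(t)\log(1/t)\to0$ as $t\downarrow0$. Then $(2,2)\in Q_0$.*

*Proof* Let $\sigma=(2,2)$, $\kappa=1-\eta/6$ and $r_j=1-\kappa^j$. Suppose that $\sigma\notin Q_0$. By Lemma 3.3(i), and since $j\omega(\kappa^j)\to0$, there is an integer $N\ge6/\eta$ such that
$$G(\sigma,r_N)=\infty,\qquad\frac{18}\eta\,\omega(\kappa^j)\le\frac1{2(j+1)},\quad\forall j\ge N. \tag{3.6}$$
For $0<\Lambda\le\eta/2$ and $j\ge N$, define
$$\lambda_j=\frac\Lambda{\sqrt j},\qquad\delta_j=\lambda_j\kappa^j,\qquad q_j=(\delta_j\sigma,r_j).$$
There are arbitrarily small $t>0$ with $b(t\sigma,r_N)\ge t\kappa^{-N}$. Choose $\Lambda$ so that $\delta_N$ is one of them. Then $b(q_N)\ge\lambda_N$.

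Assume that $b(q_j)\ge\lambda_j$. We have $r_{j+1}-r_j=\eta\kappa^j/6$, and
$$|\delta_{j+1}\sigma-\delta_j\sigma|\le3\delta_j\Big(\frac\eta6+\frac1{j+1}\Big)\le\eta\delta_j,\qquad6\delta_j\le\frac34\kappa^j\le1-r_{j+1}.$$
Hence (3.1) and (3.2) hold for $q_j$, $q_{j+1}$, $\delta_j$ and $\lambda_j$. Both $|q_{j+1}-q_j|$ and $2\delta_j$ are at most $\kappa^j$, so (3.3) gives
$$(b(q_{j+1})-\lambda_j)\frac{\eta\kappa^j}6\ge-3\delta_j\,\omega(\kappa^j).$$
By (3.6),
$$b(q_{j+1})\ge\lambda_j\Big(1-\frac1{2(j+1)}\Big)\ge\lambda_j\sqrt{\frac j{j+1}}=\lambda_{j+1}.$$
Thus $b(q_j)\ge\lambda_j$ for all $j\ge N$. On the other hand, $|q_j-p|\le2\kappa^j$. Therefore
$$\frac\Lambda{\sqrt j}\le b(p)+\omega(2\kappa^j)\le\omega(2\kappa^j)=o(1/j),$$
which is impossible. □

We return to (2.1) and introduce two alternative conditions.

**(L)** On each bounded subset of $K$, the mapping $F$ has a modulus $\omega$ with $\omega(t)\log(1/t)\to0$ as $t\downarrow0$.

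**(N)** For all $x\in K$ and $\zeta\in Z$, there are $y\in K$ and $\zeta'\in Z$ with $\langle\zeta'-\zeta,y-x\rangle<0$.

Condition (N) says that $\zeta-Z$ is never contained in the normal cone of $K$ at $x$.

**Theorem 3.5** *Let $Z\subset E^*$ be connected and of rank at least two on $K$. Let $F$ be uniformly continuous on bounded sets and stably quasimonotone with respect to $Z$. Assume* (L) *or* (N). *If $\zeta_n,\bar\zeta\in Z$, $\zeta_n\to\bar\zeta$, $x_n\in\mathcal S(\zeta_n)$ and $x_n\rightharpoonup\bar x$, then $\bar x\in\mathcal S(\bar\zeta)$.*

*Proof* Clearly $\bar x\in K$. Fix $y\in K$. Under (L), put $y'=y$. Under (N), choose $y'\in K$ and $\zeta'\in Z$ with $\langle\zeta'-\bar\zeta,y'-\bar x\rangle<0$.

By the rank assumption, there are $\zeta^1,\zeta^2\in Z$ and $z_1,z_2\in K$ such that $\det(\langle\zeta^i-\bar\zeta,z_j-\bar x\rangle)_{i,j}\ne0$. Set
$$y_1=y+\tau(z_1-y),\qquad y_2=y'+\tau(z_2-y').$$
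The same determinant with $y_j$ in place of $z_j$ is a polynomial in $\tau$ which does not vanish at $\tau=1$. It is therefore nonzero for all small $\tau>0$. Fix such a $\tau\in(0,1)$, small enough that $\langle\zeta'-\bar\zeta,y_2-\bar x\rangle<0$ in case (N). Define
$$\pi\zeta=(\langle\zeta,y_1-\bar x\rangle,\langle\zeta,y_2-\bar x\rangle),\qquad P=\pi(Z).$$
Then $P$ is connected and is not contained in a line.

Consider the uniformly bounded linear maps $T_n:\mathbb R^3\to E$ given by
$$T_n(s,r)=s_1(y_1-\bar x)+s_2(y_2-\bar x)+r(x_n-\bar x).$$
We have $\bar x+T_n\Delta\subset K$. The maps $\Phi_n(q)=T_n^*F(\bar x+T_nq)$ are uniformly bounded on $\Delta$. They have a common modulus $C\omega_F(C\,\cdot)$, where $\omega_F$ is a modulus of $F$ on a bounded convex set containing all the sets $\bar x+T_n\Delta$. By the Arzelà–Ascoli theorem, a subsequence converges uniformly to some $\Phi=(A,b)$ with the same modulus.

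For $\zeta\in Z$, the map $\Phi_n-T_n^*\zeta$ is quasimonotone and $T_n^*\zeta\to(\pi\zeta,0)$. Hence $\Phi$ and $P$ satisfy the standing assumptions of this section. Since $T_n(s,0)$ does not depend on $n$ and $x_n\rightharpoonup\bar x$, we also have $b(s,0)=0$ and $A(0,0)=\pi F(\bar x)$. Finally, $x_n\in\mathcal S(\zeta_n)$ and $T_n^*\zeta_n\to(\pi\bar\zeta,0)$ give
$$\langle\Phi(p)-(\pi\bar\zeta,0),q-p\rangle\ge0,\quad\forall q\in\Delta. \tag{3.7}$$

We show that $Q_0\ne\emptyset$. Taking $q=0$ in (3.7) yields $b(p)\le0$, so under (L) Lemma 3.4 applies. Under (N), choose $\sigma\in Q$ close to $(0,1)$ with $\langle\pi\zeta'-\pi\bar\zeta,\sigma\rangle<0$. For $q=(t\sigma,r)\in\Delta$ with $t>0$, (3.7) implies $\langle\Phi(p)-(\pi\zeta',0),q-p\rangle>0$. By quasimonotonicity,
$$(1-r)\,b(t\sigma,r)\le t\langle A(t\sigma,r)-\pi\zeta',\sigma\rangle,$$
and hence $\sigma\in Q_0$.

Now Lemma 3.3, together with (3.7) for $q=((1,0),0)$, gives
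$$\langle F(\bar x)-\bar\zeta,y_1-\bar x\rangle=A_1(0,0)-(\pi\bar\zeta)_1\ge A_1(p)-(\pi\bar\zeta)_1\ge b(p)\ge0.$$
Letting $\tau\downarrow0$, we conclude that $\langle F(\bar x)-\bar\zeta,y-\bar x\rangle\ge0$. □

## 4 Existence Result for Optimal Control

**Theorem 4.1** *Assume that:*

(i) *$F$ is uniformly continuous on bounded sets and stably quasimonotone with respect to $Z=B(U)$;*

(ii) *$B(U)$ has rank at least two on $K$;*

(iii) *condition* (C) *holds, and at least one of* (L) *and* (N) *holds.*

*Then problem* (2.2) *has a solution.*

*Proof* The set $B(U)$ is connected, since $U$ is convex and $B$ is continuous. By Lemma 2.4, there is a minimizing sequence $(u_n,x_n)$, and $\|x_n\|\le n_0$. Since $\epsilon>0$, the sequence $(u_n)$ is bounded as well. Along a subsequence, $u_n\rightharpoonup\bar u\in U$ and $x_n\rightharpoonup\bar x$. Then $B(u_n)\to B(\bar u)$, and Theorem 3.5 gives $\bar x\in\mathcal S(B(\bar u))$. As $H$ is weakly sequentially lower semicontinuous, $(\bar u,\bar x)$ is optimal. □

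**Remark 4.2** Condition (L) holds if $F$ is Hölder continuous on bounded sets. If $K$ has interior points, then (N) holds in each of the following cases.

(a) $Z$ has rank at least two, and $K$ has a unique supporting hyperplane at each boundary point. Indeed, every normal cone then lies in a line.

(b) $Z$ has no vertex. Indeed, suppose that (N) fails at $(x,\zeta)$ and that $K$ contains the ball with center $y$ and radius $\rho$. Then $\langle\zeta'-\zeta,y-x\rangle\ge\rho\|\zeta'-\zeta\|$ for all $\zeta'\in Z$, so $\zeta$ is a vertex.

**Remark 4.3** The hypotheses of Theorem 4.1 do not imply pseudomonotonicity. Let $Y\ne\{0\}$ be a Hilbert space and
$$K=\{(t,z)\in\mathbb R\times Y:\|z\|\le t\le1\},\qquad F(t,z)=(-t,z).$$
For $\|\beta\|\le\alpha$, the map $F-(\alpha,\beta)$ is the gradient of $\frac12(\|z-\beta\|^2-(t+\alpha)^2)$. This function is quasiconvex on $K$, because $\|z-\beta\|\le t+\alpha$ there. Thus Theorem 4.1 applies whenever $B(U)\subset\{\|\beta\|\le\alpha\}$ has rank at least two. However, $F(0)=0$ and $\langle F(y),y\rangle<0$ for $y=(1,0)$, so [8, Theorem 4.2] does not apply.

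## 5 Examples of Nonexistence

We now show that $o(1/\log(1/t))$ cannot be replaced by $O(1/\log(1/t))$ in (L). Let $Y$ be any real Hilbert space. Identify the Hilbert space $E=\mathbb R\times Y\times\ell^2$ with its dual, and write $x=(t,z,w)$. Put $\rho(w)=(1-\|w\|^2)/16$ and
$$K=\{(t,z,w):\|z\|\le t\le\rho(w)\},\qquad S=\{(0,0,w):\|w\|=1\},$$
$$Z_0=\{(\alpha,\beta,0):2\|\beta\|\le\alpha\le1/2\}.$$
The set $K$ is bounded, closed and convex, and it has interior points. Its subset $K'=K\setminus S=K\cap\{\rho>0\}$ is convex and dense in $K$.

**Theorem 5.1** *There is a bounded, log-Hölder continuous potential operator $F:K\to E$, smooth on $K'$ and stably quasimonotone with respect to $Z_0$, such that for every $\zeta\in Z_0$:*

(i) *a point of $S$ belongs to $\mathcal S(\zeta)$ if and only if $\zeta=0$;*

(ii) *every point of $\mathcal S(\zeta)\setminus S$ has $t=1/16$.*

*Proof* *Step 1: the potential.* Let $L(v)=\log(1/v)$. On the set $\{\|z\|\le t\le v,\ 0<v\le e^{-2}\}$, define
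$$\Psi(t,z,v)=(v-t)L(v)+\frac{\|z\|^2}{2v},\qquad m=1-\frac tv+\frac{\|z\|^2}{2v^2}.$$
Then $0\le m\le1$, with $m>0$ if $t<v$, and
$$\partial_v\Psi=L(v)-m\ge L(v)/2\ge1.$$
For $x\in K'$, we have
$$\lim_{v\downarrow t}\Psi(t,z,v)\le\frac t2<\rho(w),\qquad\Psi(t,z,e^{-2})\ge2\Big(e^{-2}-\frac1{16}\Big)>\rho(w).$$
Hence there is a unique $v=v(x)\in(t,e^{-2})$ with
$$\Psi(t,z,v)=\rho(w). \tag{5.1}$$
By the implicit function theorem, $v$ is smooth near each point of $K'$. From (5.1) we get $2(v-t)\le\rho(w)$, so $v\le\frac32\rho(w)$. Thus $v$ extends continuously to $K$, with $v=0$ on $S$.

Let $\varphi=t-v$. Differentiating (5.1), we find on $K'$ that
$$F(x):=\nabla\varphi(x)=\frac1{L(v)-m}\Big(-m,\ \frac zv,\ \frac w8\Big),\qquad\|F(x)\|\le\frac3{L(v)}. \tag{5.2}$$
Put $F=0$ on $S$. Then $F$ is bounded and continuous on $K$. By continuity,
$$\varphi(y)-\varphi(x)=\int_0^1\langle F(x+\theta(y-x)),y-x\rangle\,d\theta,\quad\forall x,y\in K,$$
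so $F$ is a potential operator.

*Step 2: the modulus.* By (5.2), $\|\nabla v\|\le3$ on $K'$. Hence the derivatives of $t/v$, $z/v$ and $L(v)$ have norm at most $C/v$. Since $L(v)-m\ge1$, it follows that $\|DF\|\le C'/v$ on $K'$.

Let $x,x'\in K$ and $0<\delta=\|x-x'\|<1/16$. If $v\ge\sqrt\delta$ on the segment $[x,x']$, then $\|F(x)-F(x')\|\le C'\sqrt\delta$. Otherwise $v\le4\sqrt\delta$ on the whole segment, and (5.2) gives $\|F(x)-F(x')\|\le6/L(4\sqrt\delta)$. Thus $F$ is log-Hölder continuous.

*Step 3: stable quasimonotonicity.* Let $\zeta=(\alpha,\beta,0)\in Z_0$. It suffices to show that $\psi=\varphi-\langle\zeta,\cdot\rangle$ is quasiconvex on $K'$. If it is not, then by continuity there are a number $c$ and a segment in $K'$ such that $\psi=c$ at the endpoints and $\psi>c$ between them. Put
$$\tilde v=(1-\alpha)t-\langle\beta,z\rangle-c,$$
so that $\psi-c=\tilde v-v$. The function $\tilde v$ is affine and equals $v$ at the endpoints. Hence $t<v\le\tilde v<e^{-2}$ along the segment. Since $\Psi$ is strictly increasing in its last variable, the function
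$$\Psi(t,z,\tilde v)-\rho(w) \tag{5.3}$$
vanishes at the endpoints and is positive between them. We obtain a contradiction by showing that it is convex along the segment.

Let $(\tau,\xi,\nu)$ be the constant derivative of $(t,z,\tilde v)$ along the segment, and put $\chi=\xi-\nu z/\tilde v$. Direct differentiation gives
$$\tilde v\,\frac{d^2}{d\theta^2}\Psi(t,z,\tilde v)=2\nu(\tau-\nu)+\Big(1-\frac t{\tilde v}\Big)\nu^2+\|\chi\|^2, \tag{5.4}$$
where $\theta$ is the parameter of the segment. From $\nu=(1-\alpha)\tau-\langle\beta,\xi\rangle$ we get
$$(1-\alpha)(\tau-\nu)=\Big(\alpha+\frac{\langle\beta,z\rangle}{\tilde v}\Big)\nu+\langle\beta,\chi\rangle.$$
Since $\|z\|\le\tilde v$ and $\|\beta\|\le\alpha/2$, it follows that
$$(1-\alpha)\nu(\tau-\nu)\ge\frac\alpha2\big(\nu^2-|\nu|\,\|\chi\|\big)\ge-\frac\alpha8\|\chi\|^2.$$
As $\alpha\le1/2$, we obtain $2\nu(\tau-\nu)\ge-\|\chi\|^2/4$, so (5.4) is nonnegative. Since $-\rho$ is convex, (5.3) is convex along the segment, as required.

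*Step 4: the solutions.* Let $x\in S$, so that $F(x)=0$. If $\zeta=0$, then $x\in\mathcal S(\zeta)$. If $\zeta\ne0$, then $\alpha>0$, and (2.1) fails for $y=(1/16,0,0)$. This proves (i).

Let $x\in\mathcal S(\zeta)\cap K'$. Testing (2.1) with $y=(t,z,0)$ and using (5.2), we get $w=0$. The first component of $F(x)-\zeta$ is negative, so testing with $y=(1/16,z,0)$ gives $t=1/16$. This proves (ii). □

**Theorem 5.2** *Let $K$ and $F$ be as in Theorem 5.1. Suppose that $B(U)\subset Z_0$ and that $B$ vanishes at exactly one point $u_0$ of $U$. Then, for every $\epsilon>0$, there is a compact linear operator $\Sigma:E\to\mathbb R\times\ell^2$ such that problem* (2.2) *with $\Upsilon=0$ has no solution, although every control has a state.*

*Proof* Every control has a state by Lemma 2.4. Choose $M>16\sqrt\epsilon\,\|u_0\|$ and put
$$\Sigma(t,z,w)=\big(Mt,(w_j/j)_{j\ge1}\big).$$
Let $u\in U$ and $x\in\mathcal S(B(u))$. If $x\notin S$, then $H(u,x)\ge M^2/256>\epsilon\|u_0\|^2$. If $x\in S$, then $u=u_0$ and
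$$H(u,x)=\epsilon\|u_0\|^2+\sum_j\frac{w_j^2}{j^2}>\epsilon\|u_0\|^2.$$
For the unit vectors $e_n$ of $\ell^2$, the pairs $(u_0,(0,0,e_n))$ are admissible and have cost $\epsilon\|u_0\|^2+n^{-2}$. Hence the infimum is $\epsilon\|u_0\|^2$, and it is not attained. □

**Remark 5.3** (a) Let $U\subset V=Y=\mathbb R^k$ be compact and convex. Suppose that $u_0$ is a vertex of $U$, with functional $\xi$ as in Definition 2.3. For small $\gamma>0$, the injective affine map
$$B(u)=\gamma\big(2\langle\xi,u-u_0\rangle,\ u-u_0,\ 0\big)$$
satisfies the hypotheses of Theorem 5.2.

In [8], stability is required with respect to the whole range of $B$. Composing $B$ with the metric projection onto $U$ makes this range equal to $B(U)$ and leaves (2.2) unchanged. Every hypothesis of [8, Theorem 4.2] then holds, with "quasimonotone" in place of "pseudomonotone", and its conclusion fails.

(b) Infinitely many controls do not restore existence. Take $V=Y=L^2(0,1)$, $U=\{u:0\le u\le1\text{ a.e.}\}$ and
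$$B(u)=\Big(\frac12\int_0^1u,\ \ \frac14\int_0^{\,\cdot}u,\ \ 0\Big).$$
This operator is linear, compact and injective, and $B(U)\subset Z_0$.

The rank assumption in Theorem 4.1 cannot be dropped either.

**Example 5.4** Let $E=\mathbb R\times\ell^2$, $K=[0,1]\times\{\|w\|\le1\}$ and
$$F(t,w)=(\|w\|^2-1,\ 2tw).$$
For $\alpha\ge0$, the map $F-(\alpha,0)$ is the gradient of $-t(1+\alpha-\|w\|^2)$. This function is quasiconvex on $K$, since a product of two nonnegative concave functions is quasiconcave. Thus $F$ is stably quasimonotone with respect to $[0,\infty)\times\{0\}$.

A solution of (2.1) with $\zeta=(\alpha,0)$ and $t>0$ must have $w=0$, and then $t=1$. A point $(0,w)$ is a solution exactly when $\alpha=0$ and $\|w\|=1$. Hence the proof of Theorem 5.2 applies whenever $B(U)\subset[0,\infty)\times\{0\}$ and $B$ vanishes at exactly one point of $U$. In particular, (2.2) can be unsolvable for $U=[0,1]$ and $B(u)=(u,0)$.

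Together, these results classify finite-dimensional control sets.

**Corollary 5.5** *Let $U\subset\mathbb R^k$ be nonempty, compact and convex. Let $\omega\not\equiv0$ be a concave modulus for which $\omega_0=\lim_{t\downarrow0}\omega(t)\log(1/t)\in[0,\infty]$ exists. Consider all problems* (2.2) *with control set $U$ in which:*

- *$K$ is bounded and has interior points;*
- *$B$ is affine and is injective on $U$;*
- *$F$ is stably quasimonotone with respect to $B(U)$ and has a constant multiple of $\omega$ as a modulus.*

*All these problems are solvable if and only if either $U$ has no vertex, or $\dim U\ge2$ and $\omega_0=0$.*

*Proof* The rank of $B(U)$ on $K$ equals $\dim U$. If $U$ has no vertex, then $\dim U\ge2$. Moreover, $B(U)$ has no vertex, because $B$ is an affine isomorphism between the affine hulls of $U$ and $B(U)$. So (N) holds by Remark 4.2(b). If $\dim U\ge2$ and $\omega_0=0$, then (L) holds. In both cases Theorem 4.1 applies.

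Conversely, let $u_0$ be a vertex of $U$, with functional $\xi$. If $\omega_0>0$, every bounded log-Hölder continuous mapping has a multiple of $\omega$ as a modulus. Theorem 5.2 and Remark 5.3(a) then give an unsolvable problem. If $\dim U\le1$, use Example 5.4 with $B(u)=(\langle\xi,u-u_0\rangle,0)$. There $F$ is Lipschitz on $K$, and by concavity $\omega(t)\ge ct$ on $[0,\operatorname{diam}K]$ for some $c>0$. □

## References

1. An, P.T.: Stability of generalized monotone maps with respect to their characterizations. Optimization **55**, 289–299 (2006)
2. Aussel, D., Corvellec, J.-N., Lassonde, M.: Subdifferential characterization of quasiconvexity and convexity. J. Convex Anal. **1**, 195–201 (1994)
3. Aussel, D., Cotrina, J.: Semicontinuity of the solution map of quasivariational inequalities. J. Glob. Optim. **50**, 93–105 (2011)
4. Aussel, D., Hadjisavvas, N.: On quasimonotone variational inequalities. J. Optim. Theory Appl. **121**, 445–450 (2004)
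5. Chadli, O., et al.: Optimal control of systems governed by mixed equilibrium problems under monotonicity-type conditions with applications. Appl. Math. Optim. **83** (2021)
6. Chadli, O., Mohapatra, R., Al-Homidan, S.: Optimal control of a class of mixed hemivariational inequalities involving set-valued maps. J. Nonlinear Convex Anal. **21**(10), 2351–2366 (2020)
7. Hadjisavvas, N.: Translations of quasimonotone maps and monotonicity. Appl. Math. Lett. **19**, 913–915 (2006)
8. Liu, Z.H., Migórski, S., Zeng, B.: Existence results and optimal control for a class of quasi mixed equilibrium problems involving the $(f,g,h)$-quasimonotonicity. Appl. Math. Optim. **79**, 257–277 (2019)
9. Wang, M., Liu, H., Yang, J.: A reconsideration of quasimonotone variational inequality problems. arXiv:2506.09389 (2025)
10. Zhang, Y.L., He, Y.R.: On stably quasimonotone hemivariational inequalities. Nonlinear Anal. **74**, 3324–3332 (2011)
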